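# Exact Complexity Threshold for Partial Line Spectra Estimation Problems: Five Samples Are Tractable, Six Are NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total-variation minimization estimates a line spectrum from $m$ samples taken on a grid of length $n$. The standard solvers take time polynomial in $n$, although the sampling pattern is described by $m\log n$ bits. Ferreira Da Costa and Dai asked whether the cost can be governed by $m$ instead. We answer this question for every fixed $m$. For $m\le5$, the optimal value can be computed to accuracy $\delta$ in time polynomial in $\log n$, $\log(1/\delta)$ and the size of the data. For $m\ge 6$, this task is NP-hard. The same threshold holds for the maximum modulus on the unit circle of a polynomial with $m$ terms.

The construction also makes root location hard with a bounded number of terms. For six-term polynomials, Schur stability is coNP-hard and counting the roots in the unit disc is #P-hard. Plaisted's theorem on roots of modulus one holds with eleven terms. The five-sample algorithm rests on a uniform covering lemma for sums of cosines subject to one integer relation.

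## I. Introduction

A signal with a line spectrum is a finite sum $x(t)=\sum_r\alpha_re^{i2\pi\nu_rt}$. Suppose that it is observed at the times of a pattern $\mathcal I=\{k_1,\dots,k_m\}\subseteq\{0,\dots,n-1\}$, giving data $y\in\mathbb C^m$. The convex approach to estimating its frequencies solves

$$
\mathcal V_{\mathcal I}(y)=\min\Big\{\|\mu\|_{\rm TV}:\ \int_0^1 e^{i2\pi k_j\nu}\,d\mu(\nu)=y_j,\quad 1\le j\le m\Big\}\tag{I.1}
$$

over complex measures $\mu$. This program recovers separated spectra from complete observations [2] and from few random ones [3]. It can be written as a semidefinite program of dimension $n+1$.

In multirate or random sampling, $n$ may be exponentially larger than the description of the data. Ferreira Da Costa and Dai [1] therefore asked whether (I.1) can be solved at a cost depending on the number of observations alone. Since the sampling times must be read, the natural goal is a running time polynomial in $\log n$ for each fixed $m$. We show that, unless P = NP, this goal is attainable exactly when $m\le5$.

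### Related work on reduced programs and sparse polynomials

Theorem II.4 of [1] asserts that the dual of (I.1) is a semidefinite program of dimension $m+1$ whenever $0\in\mathcal I$. That assertion is incorrect, as Proposition II.2 shows. Reduced programs are exact for positive sources under a condition on the pattern [4].

The dual of (I.1) involves the maximum modulus of a polynomial with $m$ terms. For trinomials, Neuwirth [5] analyzed this maximum and Bohl [6] counted the roots in a disc. Plaisted [7] proved that detecting a root of modulus one is NP-hard for sparse polynomials, using a number of terms that grows with the instance. Fixing the number of terms makes some related problems polynomial, such as detecting cyclotomic factors [8]; see [9] for a survey. To our knowledge, neither maximum modulus nor location of roots relative to the unit circle was known to be hard for any fixed number of terms.

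Our reduction starts from the quadratic congruences of Manders and Adleman [10]. Their encoding as the minimization of a quartic in two integer variables appears in [11], and encoding instances on roots of unity is Plaisted's idea. Our algorithm follows Lenstra's method of branching on flat directions [12], which we apply to nonconvex sets. An analogous threshold, in the degree, is known for integer polynomial minimization over polygons [13].

### Focus and organization of this paper

Section II states the results. Section III constructs the hard six-sample patterns and derives the consequences for root location. Section IV gives the five-sample algorithm, and Section V discusses the scope of the results. The covering lemma is proved in the Appendix.

## II. Complexity of partially observed systems

### A. Problem setup

For $c\in\mathbb C^m$, let

$$
\mathcal N_{\mathcal I}(c)=\max_{|z|=1}\Big|\sum_{j=1}^mc_jz^{k_j}\Big|.
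$$

For fixed $m$, we consider two problems. Their input consists of $m$ distinct nonnegative integers $k_j$, a vector in $\mathbb Q[i]^m$ and a rational $\delta>0$, all written in binary.

- $\mathrm{TV}_m$: compute $\mathcal V_{\mathcal I}(y)$ within $\delta$.
- $\mathrm{PEAK}_m$: compute $\mathcal N_{\mathcal I}(c)$ within $\delta$.

Polynomial time thus means polynomial in $\log n$, $\log(1/\delta)$ and the bit size of the vector.

### B. Notations

The group of $d$-th roots of unity is $\mathbb U_d$. The width of a compact set $E\subset\mathbb R^p$ in the direction $\zeta$ is $\max_{x,x'\in E}\zeta\cdot(x-x')$. A set $E$ is symmetric if $E=-E$. An ellipse is a linear image of the closed unit disc, and may be degenerate.

### C. Dual problem and the reduced program

By the Hahn–Banach theorem,

$$
\mathcal V_{\mathcal I}(y)=\max\{\Re(y^{\mathsf T}c):\ \mathcal N_{\mathcal I}(c)\le1\}.\tag{II.1}
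$$

**Lemma II.1.** *The problems $\mathrm{TV}_m$ and $\mathrm{PEAK}_m$ reduce to each other by polynomial-time Turing reductions that preserve $\mathcal I$.*

*Proof.* The two norms are dual, and $\|c\|_2\le\mathcal N_{\mathcal I}(c)\le\sqrt m\|c\|_2$. Both unit balls therefore lie between the centered Euclidean balls of radii $1/\sqrt m$ and $\sqrt m$. Evaluating either norm gives a weak membership oracle for its unit ball. For a convex body with known inner and outer balls, weak linear optimization reduces in polynomial time to weak membership [14, Section 4.3]. Linear optimization over one unit ball evaluates the other norm. ∎

The reduced program of [1] replaces the constraint in (II.1) by the existence of a Hermitian $m\times m$ matrix $S$ with

$$
S\succeq cc^*,\qquad \operatorname{tr}S=1,\qquad\sum_{k_l-k_j=k}S_{jl}=0\quad(k\ge1).\tag{II.2}
$$

**Proposition II.2.** *For $\mathcal I=\{0,1,3\}$, condition (II.2) is strictly stronger than $\mathcal N_{\mathcal I}(c)\le1$.*

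*Proof.* The positive differences of $\mathcal I$ are distinct, so $S$ is diagonal. Testing $S\succeq cc^*$ on the vector of phases of $c$ gives $\|c\|_1\le1$. However, $\max_{|z|=1}|1+z-z^3|<3$, since equality would require $z=1$ and $z^3=-1$. Normalizing this polynomial gives a vector with $\mathcal N_{\mathcal I}(c)=1<\|c\|_1$. ∎

The faulty step is [1, Lemma A.1]: a Hermitian form that is nonnegative on a spanning set need not be positive semidefinite.

### D. Main result

**Theorem II.3 (Complexity threshold).**

1. *For $m\le5$, the problems $\mathrm{TV}_m$ and $\mathrm{PEAK}_m$ are solvable in deterministic polynomial time.*
2. *For every $m\ge6$, both are NP-hard. For $m=6$, this holds on the patterns*

$$
\mathcal I=\{0,\ M,\ N-M,\ N+M,\ 2N,\ MN\},\qquad N=M^6+1.\tag{II.3}
$$

Unless P = NP, there is therefore no exact replacement for (II.2) that can be constructed and solved in polynomial time, even for six samples. Hardness also holds for the denoising program of [1, Section V]. Its dual subtracts $\frac\tau2\|c\|_2^2$ from the objective in (II.1), which changes the value by at most $\tau/2$.

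**Theorem II.4 (Root location).** *Consider polynomials over $\mathbb Z[i]$, given by their nonzero coefficients and exponents in binary.*

1. *For polynomials with at most six terms, detecting a root in the open unit disc is NP-hard, and counting these roots is #P-hard. Deciding whether all roots lie in that disc (Schur stability) is coNP-hard.*
2. *For polynomials with at most eleven terms, detecting a root of modulus one is NP-hard. Over $\mathbb Z$, the same holds with at most $66$ terms.*

### E. Case of coarse accuracy

The hard instances of $\mathrm{PEAK}_6$ have a relative gap of order at least $n^{-4}$. A gap that shrinks with the instance is unavoidable.

**Proposition II.5.** *For fixed $m$, both norms can be computed to relative error $\delta$ in time polynomial in the input size and $1/\delta$.*

*Proof.* Divide $[0,1]^m$ into $O(\delta^{-m})$ cubes of side at most $\delta$. Retain those containing a point $\nu k+\alpha\mathbf 1-z$ with $\nu,\alpha\in[0,1]$ and $z\in\mathbb Z^m$. Each test is a mixed-integer linear program in fixed dimension, so it takes polynomial time [12].

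The maximum of $\Re\sum_jc_je^{i2\pi u_j}$ over the centers $u$ of retained cubes differs from $\mathcal N_{\mathcal I}(c)$ by at most $2\pi\delta\|c\|_1\le2\pi\delta\sqrt m\,\mathcal N_{\mathcal I}(c)$. After rounding, substituting this approximation into (II.1) gives a linear program with relative error $O(\delta)$. ∎

## III. Six-sample systems

### A. Quadratic congruences

Given positive integers $v_1,\dots,v_p$, let $Z$ be the number of sign vectors $\sigma\in\{\pm1\}^p$ with $\sum_j\sigma_jv_j=0$. Deciding whether $Z>0$ is the NP-complete problem Partition, and computing $Z$ is #P-hard [15], [16]. We need a counting version of the reduction in [10], with a gap.

**Lemma III.1.** *Fix a constant $b_0$. In polynomial time one can compute integers $b\ge b_0$ and $0\le a<b$, and a rational $X\in[1,b/4]$, such that*

$$
x^2=a+by,\qquad |x|\le X\tag{III.1}
$$

*has exactly $Z$ integer solutions $(x,y)$, all satisfying $|x|\le X/5$.*

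*Proof.* Put $W=2\sum_jv_j$. Let $q_j$ be the least power of the $j$-th odd prime that is at least $\max(10pW,b_0)$. Choose an integer $t_j$ coprime to $q_j$ with $|t_j-q_jv_j/W|\le1$. Set

$$
b=\prod_jq_j,\qquad X=\frac b{2W},\qquad x_\sigma=b\sum_j\frac{\sigma_jt_j}{q_j},\qquad a=x_{\mathbf 1}^2\bmod b .
$$

Modulo $q_j$, the integer $x_\sigma$ equals the unit $\sigma_jt_jb/q_j$. The square of a unit has exactly two square roots modulo an odd prime power. Hence the $x_\sigma$ represent the square roots of $a$ modulo $b$, each exactly once.

The number $x_\sigma/b$ is within $1/(10W)$ of $\sum_j\sigma_jv_j/W\in[-\frac12,\frac12]$. Its distance to $\mathbb Z$ is thus at most $1/(10W)$ if this sum vanishes, and at least $9/(10W)$ otherwise. Finally, each residue class has at most one representative in $[-X,X]$. ∎

### B. Observation model

Take $M=b^3$, $N=M^6+1$ and $d=MN$.

**Proposition III.2.** *In polynomial time one can compute $R\in\mathbb Z[i][z]$, with exponents in $\{0,M,N-M,N+M,2N\}$ and coefficients $O(d^2)$, such that $|\Re R|\ge1$ on $\mathbb U_d$ and $\Re R<0$ at exactly $Z$ points of $\mathbb U_d$.*

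*Proof.* Put

$$
\kappa=\Big(\frac{2\pi}M\Big)^2,\qquad\eta=\frac{2\pi}{bN},\qquad\varepsilon=\frac\eta\kappa ,
$$

so that $\eta\le\varepsilon\le M^{-4}$. Define

$$
G(\alpha,\beta)=\frac{(1-\cos\beta)^2+(\sin\beta-2\varepsilon\cos\alpha)^2}{\eta^2}+\frac{2(1-\cos\alpha\cos\beta)}{\kappa X^2}.
$$

The first numerator equals

$$
2-2\cos\beta-4\varepsilon\sin\beta\cos\alpha+2\varepsilon^2(1+\cos2\alpha).
$$

Thus $G$ involves only the harmonics $0$, $\beta$, $\alpha-\beta$, $\alpha+\beta$ and $2\alpha$. Substitute

$$
e^{i\alpha}=z^N,\qquad e^{i\beta}=e^{i(2\varepsilon-a\eta)}z^M .
$$

On the unit circle, $G-\frac12$ becomes the real part of a polynomial $R_0$ with the required exponents. Its coefficients are $O(\eta^{-2})=O(d^2)$.

Since $M$ and $N$ are coprime, $z\mapsto(z^N,z^M)$ is a bijection from $\mathbb U_d$ to $\mathbb U_M\times\mathbb U_N$. The points of $\mathbb U_d$ therefore correspond to the integer pairs $(x,y)$ for which

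$$
\alpha=2\pi x/M,\qquad\beta=2\varepsilon-\eta(a+by)
$$

both lie in $[-\pi,\pi)$.

Suppose that $G\le1$. Then $1-\cos\beta\le\eta$ and $|\sin\beta|\le3\varepsilon$. Also $1-\cos\alpha\cos\beta\le\kappa X^2/2<1$, so $\cos\alpha>0$ and $1-\cos\alpha\le\kappa X^2/2$. It follows that

$$
|x|\le2X,\qquad|\beta|\le5\varepsilon.\tag{III.2}
$$

Every solution of (III.1) also satisfies (III.2), because it has $\beta=\varepsilon(2-\kappa x^2)$.

In the region (III.2), Taylor's formula gives, with absolute constants,

$$
\begin{aligned}
\frac{\sin\beta-2\varepsilon\cos\alpha}\eta&=x^2-a-by+O(\varepsilon^2/\kappa+\kappa X^4),\\
\frac{(1-\cos\beta)^2}{\eta^2}&=O(\varepsilon^2/\kappa^2),\\
\frac{2(1-\cos\alpha\cos\beta)}{\kappa X^2}&=\frac{x^2}{X^2}+O(\kappa X^2+\varepsilon^2/\kappa).
\end{aligned}
$$

All these errors are $O(b^{-2})$. Hence

$$
G=\big(x^2-a-by+O(b^{-2})\big)^2+\frac{x^2}{X^2}+O(b^{-2}).
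$$

For a large enough absolute constant $b_0$, we obtain $G\le\frac1{10}$ at the $Z$ solutions of (III.1), and $G\ge\frac9{10}$ at every other point of $\mathbb U_d$. To define $R$, replace each coefficient of $100R_0$ by a Gaussian integer within distance one. This changes values on the circle by at most $5$, whereas $|\Re(100R_0)|\ge40$ on $\mathbb U_d$. ∎

### C. Proof of the hardness statement

Let $L=O(d^2)$ be an integer bounding the sum of the moduli of the coefficients of $R$, and put $K=100L^2$. Every point of the circle can be written as $z=\zeta e^{i\gamma/d}$ with $\zeta\in\mathbb U_d$ and $|\gamma|\le\pi$. Then

$$
z^d=e^{i\gamma},\qquad|R(z)-R(\zeta)|\le L|\gamma|.\tag{III.3}
$$

*Proof of Theorem II.3, part 2.* The polynomial $Q(z)=K(1+z^d)-R(z)$ has its exponents in (II.3). If $Z>0$, then $|Q(\zeta)|\ge2K+1$ at some $\zeta\in\mathbb U_d$.

If $Z=0$, then $\Re R(\zeta)>0$ for all $\zeta\in\mathbb U_d$. Multiplying $Q(z)$ by $e^{-i\gamma/2}$ and using (III.3), we get

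$$
\begin{aligned}
|Q(z)|&\le|2K\cos(\gamma/2)-R(\zeta)|+2L|\gamma|\\
&\le\sqrt{4K^2\cos^2(\gamma/2)+L^2}+2L|\gamma|\\
&\le2K+\frac{L^2}{4K}-\frac{K\gamma^2}{\pi^2}+2L|\gamma|\\
&\le2K+\Big(\frac14+\pi^2\Big)\frac{L^2}K<2K+\frac12 .
\end{aligned}
$$

Computing the maximum modulus within $1/5$ therefore decides Partition. For $m>6$, add sampling times with zero coefficients. Lemma II.1 transfers the hardness to $\mathrm{TV}_m$. ∎

### D. Location of the roots

*Proof of Theorem II.4.* Consider

$$
f(z)=K(1-z^d)+R(z)=(K+R(z))(1-\Phi(z)),\qquad\Phi(z)=\frac{Kz^d}{K+R(z)}.
$$

The polynomial $f$ has at most six terms, and $K+R$ has no root in the closed disc.

Along the circle, the argument of $\Phi$ increases at rate at least $d-dL/(K-L)>0$, and $|\arg(K+R)|\le2L/K$. Thus $\Phi$ crosses the positive real axis exactly $d$ times, always counterclockwise. There is one crossing near each $\zeta\in\mathbb U_d$, with $|\gamma|\le2L/K$.

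At that crossing, $|R(z)-R(\zeta)|\le1/50$. Therefore

$$
|K+R(z)|^2-K^2=2K\Re R(z)+|R(z)|^2
$$

is nonzero and has the sign of $\Re R(\zeta)$. No crossing passes through $1$, and exactly $Z$ lie to its right. By the argument principle, $f$ has exactly $Z$ roots in the disc and none on the circle. Its reversal $z^df(1/z)$ is Schur stable exactly when $Z=0$. This proves part 1.

For part 2, (III.3) gives

$$
\Re f(z)\ge\Re R(\zeta)+\frac{2K\gamma^2}{\pi^2}-L|\gamma|\ge\Re R(\zeta)-\frac{\pi^2}{800}.
$$

If $Z=0$, then $\Re f$ is positive on the circle. If $Z>0$, it is negative at some $\zeta$ and positive where $z^d=-1$, so it has a zero. On the circle, $2z^d\Re f(z)$ agrees with a polynomial over $\mathbb Z[i]$ having at most eleven terms. Multiply it by the polynomial with conjugate coefficients. The product lies in $\mathbb Z[z]$, has at most $\binom{12}2=66$ terms, and has a root on the circle exactly when $Z>0$. ∎

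## IV. Five-sample systems

We use three known results. A *formula* means a first-order formula over the reals, with rational coefficients and a bounded total number of variables. Its size includes the degrees of its polynomials in unary.

- **(T1)** In polynomial time one can eliminate the quantifiers of a formula, decide whether it has a solution, and find a real algebraic solution [17].
- **(T2)** If a formula defines a convex set, one can find an integer point of that set, or decide that there is none, in polynomial time [18].
- **(T3)** There is an absolute integer $F$ such that every convex body in dimension at most three without an integer point has width at most $F$ in some nonzero integer direction [19].

Applying (T2) with each constraint $\zeta_j\ge1$ in turn also finds a nonzero integer point of a symmetric convex set, if one exists.

### A. Lattice parametrization of the phases

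By Lemma II.1, it suffices to solve $\mathrm{PEAK}_5$; smaller patterns can be padded. Changing $c$ changes the answer by at most the $\ell_1$ norm of the perturbation. After scaling and rounding, we may thus assume that $c_j=r_je^{i2\pi\theta_j}$, with $r_j>0$ and $\theta_j$ rational, and $\sum_jr_j\le1$.

Compute a $3\times5$ matrix $A$ whose rows form a basis of the lattice of relations

$$
\{g\in\mathbb Z^5:\ g\cdot\mathbf 1=g\cdot k=0\}.
$$

Every nonzero relation has at least three nonzero entries, because the $k_j$ are distinct. The lattice is saturated, so $A\mathbb Z^5=\mathbb Z^3$. Hence $u\in\theta+\mathbb Rk+\mathbb R\mathbf 1+\mathbb Z^5$ if and only if $A(u-\theta)\in\mathbb Z^3$. Writing

$$
D(\varphi)=\sum_jr_j(1-\cos\varphi_j),
$$

we obtain

$$
\mathcal N_{\mathcal I}(c)=\sum_jr_j-t_\star,\qquad t_\star=\min\{D(2\pi u):\ A(u-\theta)\in\mathbb Z^3\}.\tag{IV.1}
$$

This problem has three integer variables. A box inside a sublevel set of $D$ will eliminate the first. The last can be handled by (T1). The next lemma eliminates the second.

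### B. Covering lemma for one relation

**Lemma IV.1.** *For every $m$ and $C$ there is a constant $B$ with the following property. Let $r\in(0,\infty)^m$, $t>0$ and $w_j=\min(1,\sqrt{t/r_j})$. Let $g\in\mathbb Z^m$ have at least three nonzero entries and satisfy*

$$
\sum_j|g_j|w_j\le C.\tag{IV.2}
$$

*For $\beta\in\mathbb R$, put*

$$
T=\{\varphi:\ g\cdot\varphi\in\beta+2\pi\mathbb Z\},\qquad\Omega_\varrho=\{\varphi\in T\cap[-\varrho,\varrho]^m:\ D(\varphi)\le t\}.
$$

*Then $\Omega_\pi$ is covered by at most $B$ sets $y+BE$, where each $E\subset g^\perp$ is a symmetric compact convex set having a translate contained in $\Omega_4$.*

The lemma excludes sublevel sets that are both curved and arbitrarily thin. In Section III, two short relations produce such a set around a parabola.

### C. Proof of the main statement

*Proof of Theorem II.3, part 1.* Given rationals $t,\delta>0$, we show how to establish one of the statements

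$$
t_\star\le t+2\delta\qquad\text{or}\qquad t_\star>t-2\delta\tag{IV.3}
$$

in polynomial time. Bisection then determines $t_\star\in[0,2]$ within $O(\delta)$.

*First integer variable.* Define $w_j$ as in Lemma IV.1, and let $C=7F$. On the box $|\varphi_j|\le w_j/2$ we have $D\le t$. The image of this box under $\varphi\mapsto A(\varphi/2\pi-\theta)$ has width $\sum_j|g_j|w_j/2\pi$ in the direction $\zeta$, where $g=A^{\mathsf T}\zeta$.

Use (T2) to search for a nonzero $\zeta\in\mathbb Z^3$ for which (IV.2) holds. If there is none, (T3) shows that $t_\star\le t$. Otherwise, make $\zeta$ primitive and change the lattice basis so that $g$ is the first row of $A$. Let $A'$ consist of the other two rows, and put $\beta=2\pi g\cdot\theta$.

Since $1-\cos\varphi\ge\varphi^2/16$ on $[-4,4]$, every $\varphi\in\Omega_4$ has $|\varphi_j|\le4w_j$. In particular, $|g\cdot\varphi/2\pi|\le C$.

*Polynomial approximation.* Compute a rational polynomial $\widetilde D$ of degree $O(\log(2+1/\delta))$ with $|\widetilde D(u)-D(2\pi u)|\le\delta$ on $[-1,1]^5$. The set

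$$
\mathcal H=\{u:\ g\cdot(u-\theta)\in\mathbb Z,\ |g\cdot u|\le C\}
$$

is a union of at most $2C+1$ rational hyperplanes. Therefore the planar sets

$$
\begin{aligned}
Y^-&=\{A'(u-\theta):\ u\in\mathcal H\cap[-\tfrac12,\tfrac12]^5,\ \widetilde D(u)\le t-\delta\},\\
Y^+&=\{A'(u-\theta):\ u\in\mathcal H\cap[-1,1]^5,\ \widetilde D(u)\le t+\delta\}
\end{aligned}
$$

are defined by formulas of polynomial size. If $Y^+$ contains an integer point, the first statement of (IV.3) holds. If $Y^-$ contains none, the second holds, because a minimizer in (IV.1) can be chosen in $[-\frac12,\frac12]^5$.

*Second integer variable.* Under $\varphi\mapsto A'(\varphi/2\pi-\theta)$, the image of $\Omega_\pi$ contains $Y^-$, and the image of $\Omega_4$ lies in $Y^+$. By John's theorem, every symmetric compact convex planar set lies between an ellipse and its double. Lemma IV.1 thus provides at most $B$ ellipses $E_l$, and points $y_l,y_l'$, such that

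$$
Y^-\subseteq\bigcup_l(y_l+2BE_l),\qquad y_l'+E_l\subseteq Y^+.
$$

Since $B$ is constant, these conditions form a formula. By (T1), we can find such ellipses and points in polynomial time.

For each $l$, use (T2) to search for a nonzero integer direction in which $E_l$ has width at most $F$. A degenerate ellipse always has one, by Dirichlet's approximation theorem. If some $E_l$ has none, then (T3) gives an integer point in $y_l'+E_l\subseteq Y^+$, and we are done. Otherwise, the integer points of each $y_l+2BE_l$ lie on at most $2BF+1$ rational lines, which we compute.

*Third integer variable.* On each of these lines that meets $\mathbb Z^2$, write its integer points as $z_0+jz_1$ with $j\in\mathbb Z$. By (T1), the set $\{j\in\mathbb R:z_0+jz_1\in Y^-\}$ can be computed as a union of polynomially many intervals with algebraic endpoints. Testing these intervals for an integer decides whether $Y^-$ meets $\mathbb Z^2$. Since $Y^-\subseteq Y^+$, either outcome establishes a statement in (IV.3). ∎

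## V. Discussion and future work

With a fixed number of samples, the dependence on the aperture can always be made polylogarithmic if one accepts a cost polynomial in $1/\delta$. Unless P = NP, a cost polynomial in $\log(1/\delta)$ is possible only up to five samples.

The hardness theorem concerns worst-case patterns and data. It does not exclude fast recovery of well-conditioned signals, and it leaves open the complexity for a random pattern of fixed size. The five-sample algorithm uses quantifier elimination and a constant obtained by compactness, so it is not a practical method. We also have not determined the least number of terms for which the problems of Theorem II.4 are hard.

## Appendix: Proof of Lemma IV.1

### A. Reduction to relations of full support

By scaling and changes of sign, assume that $t=1$ and $g_j\ge0$. We call $1-D$ the *slack*. A set $P$ is *$B$-good* if there are $\Delta\ge0$ and a symmetric compact convex set $E\subset g^\perp$ such that:

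- $P$ lies in a translate of $BE$, and the slack is at most $B\Delta$ on $P$;
- the slack is at least $\Delta$ on some translate of $E$ contained in $T\cap[-4,4]^m$.

The two translates may lie in different hyperplanes of $T$.

**Claim.** *Suppose that $m\ge3$ and all $g_j\ge1$. There is $B=B(m,C)$ such that, for each hyperplane $H$ of $T$, the set $\Omega_\pi\cap H$ is a union of at most $B$ sets that are $B$-good.*

On $\Omega_\pi$ we have $|\varphi_j|\le\pi w_j$, so at most $C+1$ hyperplanes meet it. The claim therefore proves the lemma when $g$ has full support.

In general, apply the claim to the coordinates in the support of $g$. Over a good set with data $(E,\Delta)$, the remaining coordinates contribute at most $B\Delta$ to $D$. They thus lie in $\pi\sqrt{Bm}\,E'$, where $E'$ is the box

$$
|\varphi_j|\le\min\big(1,\sqrt{\Delta/(mr_j)}\big).
$$

On $E'$ itself they contribute at most $\Delta/2$. The products $E\times E'$ give the required cover.

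### B. Passage to a limit

If the claim fails, there is a sequence of instances for which the required $B$ tends to infinity. We show that it is bounded along a subsequence. The sequence index is omitted, and bars denote limits. Constants in $\lesssim$ and $\asymp$ are independent of the instance, once it is far enough along the sequence.

Put $x_j=\varphi_j/w_j$, $\rho_j=\min(1,r_j)$ and $a_j=g_jw_j$. In these coordinates, $\Omega_\pi\subseteq[-\pi,\pi]^m$ and

$$
D=\sum_jf_j(x_j),\qquad f_j(x)=\rho_j\frac{1-\cos(w_jx)}{w_j^2},\qquad H=\{a\cdot x=\beta\},
$$

where we take the representative $\beta$ defining $H$. The function $f_j$ is smooth in $(\rho_j,w_j,x)$, including at $w_j=0$, where it equals $\rho_jx^2/2$. Moreover,

$$
\max(\rho_j,w_j)=1,\qquad w_j\le a_j\le C,\qquad|\beta|\le\pi C.
$$

Pass to a subsequence on which all these parameters converge, together with $\omega_j=1/g_j$, the hyperplane $H$, and $v=\min_TD\le1$.

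Suppose first that $\bar v<1$. By periodicity, $D$ has a minimizer on $T$ that lies in $\Omega_\pi$. Since $D$ is uniformly Lipschitz in $x$ on $[-4,4]^m$, the slack is bounded below by a positive constant on a ball of fixed radius in the hyperplane through that point. Taking this ball for $E$ shows that $\Omega_\pi\cap H$ is good with a bounded constant.

We may thus assume that $\bar v=1$. Then the maximum slack on $T$ tends to zero, and $\bar D\ge1$ on $\bar H$. If $\bar a\ne0$, we also have

$$
\bar D(x)\ge1\quad\text{whenever}\quad\bar a\cdot x\in\bar\beta+2\pi\mathbb Z.\tag{A.1}
$$

Every $\bar\rho_j$ is positive. Otherwise $\bar a_j\ge\bar w_j=1$, and $\bar D$ would vanish at the point of $\bar H$ on the $j$-th axis.

The set of points $x^*\in\bar H\cap[-\pi,\pi]^m$ with $\bar D(x^*)=1$ is compact, and every neighborhood of it eventually contains $\Omega_\pi\cap H$. It suffices to prove the claim in a fixed neighborhood of each such $x^*$.

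If the Hessian of $\bar D|_{\bar H}$ at $x^*$ is positive definite, then $D|_H$ has a nearby minimizer $x^0$, and $D(x)-D(x^0)\asymp|x-x^0|^2$ near $x^*$. The local sublevel set is then empty or good, with $E$ a ball of radius comparable to $\sqrt{1-D(x^0)}$.

### C. Degenerate minimizers

Suppose that this Hessian is not positive definite, and put $\varphi_j^*=\bar w_jx_j^*$. The unrestricted Hessian is diagonal, with entries $\bar\rho_j\cos\varphi_j^*$. We may therefore assume that $|\varphi_1^*|\ge\pi/2$. Then $\bar w_1\ge1/2$, so $\bar a_1>0$ and $g_1$ is eventually constant.

Let $J=\{j:\bar a_j>0\}$. For $j\notin J$, we have $\bar w_j=0$, $\bar f_j(x)=x^2/2$ and $x_j^*=0$. Degeneracy thus forces $|J|\ge2$. We also have

$$
\sum_j\bar a_j|x_j^*|\le\pi.\tag{A.2}
$$

Otherwise, for some $\theta<1$, the form $\bar a\cdot x$ would cover a full period on the box $|x_j|\le\theta|x_j^*|$. On that box $\bar D<1$, contradicting (A.1).

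Write the Lagrange conditions as $\bar f_j'(x_j^*)=\lambda\bar a_j$.

- If $\lambda=0$, then $|\varphi_1^*|=\pi$. By (A.2), $g_1=1$ and all other $x_j^*$ vanish.
- If $\lambda\ne0$, then $x_j^*\ne0$ for all $j\in J$. By (A.2), $g_1|\varphi_1^*|<\pi$, so again $g_1=1$.

If $|J|\ge3$, both cases give $|\varphi_j^*|\le\bar a_j|x_j^*|<\pi/2$ for $j\ne1$. The Hessian is therefore positive definite on $\{\bar a\cdot x=0,\ x_1=0\}$. This also holds if $|J|=2$, since that subspace is then supported outside $J$.

Use $\tau=\varphi_1$ as a coordinate, and put $\tau^*=\varphi_1^*$. By the implicit function theorem, each nearby slice of $H$ with fixed $\tau$ has a unique minimizer $\gamma(\tau)$ near $x^*$. It depends smoothly on $\tau$ and on $(\rho,w,a,\beta)$, regarded as independent parameters. With $h(\tau)=D(\gamma(\tau))$, we have on $H$, near $x^*$,

$$
D(x)-h(\tau(x))\asymp|x-\gamma(\tau(x))|^2.\tag{A.3}
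$$

### D. Curvature and depth

We show that each instance has a scale $s>0$ such that, on a fixed interval around $\tau^*$,

$$
\max_{1\le q\le4}|h^{(q)}(\tau^*)|\gtrsim s,\qquad|h^{(q)}|\lesssim s\quad(1\le q\le5),\qquad|\gamma''|^2\lesssim s.\tag{A.4}
$$

*Case 1: $|J|\ge3$, or $J=\{1,2\}$ with $\bar\omega_2<1$.* For $j\in J\setminus\{1\}$, put $F_j(\psi)=\bar f_j(\psi/\bar a_j)$, so that $F_j'''=-\bar\omega_j^2F_j'$. Let $V(\psi)$ be the local minimum of $\sum_jF_j(\psi_j)$ subject to $\sum_j\psi_j=\psi$. Then

$$
\bar h(\tau)=\bar r_1(1-\cos\tau)+V(\bar\beta-\tau),\qquad\bar r_1=\bar\rho_1/\bar w_1^2>0.
$$

We claim that $V'''=-\chi V'$ for a smooth function $\chi<1$. If $|J|=2$, take $\chi=\bar\omega_2^2$. If $|J|\ge3$, put $p_j=1/F_j''(\psi_j)>0$ and $p=\sum_jp_j$. Differentiating $F_j'(\psi_j)=V'(\psi)$ gives

$$
V''=\frac1p,\qquad\psi_j'=\frac{p_j}p,\qquad p_j'=\bar\omega_j^2V'\,\frac{p_j^3}p .
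$$

Hence $\chi=\sum_j\bar\omega_j^2(p_j/p)^3$. This is less than one, because $\bar\omega_j\le1$ and there are at least two positive $p_j$.

At $\tau^*$ we have $\bar r_1\sin\tau^*=V'=\lambda$, and therefore

$$
\bar h'''(\tau^*)=-(1-\chi)\lambda.
$$

If both $\bar h''(\tau^*)$ and $\bar h'''(\tau^*)$ vanish, then $\lambda=0$, $|\tau^*|=\pi$ and $V''=\bar r_1$. In that event,

$$
\bar h^{(4)}(\tau^*)=\bar r_1-\chi V''=(1-\chi)\bar r_1>0.
$$

Smooth convergence now gives (A.4) with $s=1$.

*Case 2: $J=\{1,2\}$ and $\bar\omega_2=1$.* Eventually $g_1=g_2=1$ and $\rho_j=1$ for $j\ge3$. The amplitudes $r_1,r_2$ have positive finite limits. On $H$,

$$
D=r_1(1-\cos\tau)+r_2\Big(1-\cos\Big(\beta-\tau-\sum_{j\ge3}a_jx_j\Big)\Big)+\sum_{j\ge3}f_j(x_j).
$$

Put $\sigma=\sum_{j\ge3}a_j^2$, which is positive and tends to zero. We expand in $(a_j)_{j\ge3}$, keeping the other parameters fixed. When this vector is zero, $\gamma$ is affine. Hence $|\gamma''|\lesssim\sqrt\sigma$.

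The minimizing coordinates are $x_j=a_jr_2\sin(\beta-\tau)+O(\sigma)$ for $j\ge3$. Thus

$$
h(\tau)=r_1(1-\cos\tau)+r_2(1-\cos(\beta-\tau))-\frac{\sigma r_2^2}2\sin^2(\beta-\tau)+O(\sigma^{3/2}),
$$

where the remainder bound also holds for five derivatives in $\tau$.

Apart from a constant and the remainder, this is a first harmonic of some amplitude $s_1\ge0$, plus a second harmonic of amplitude comparable to $\sigma$. On the span of $\cos\tau,\sin\tau,\cos2\tau,\sin2\tau$, the expression $\max_{1\le q\le4}|u^{(q)}(\tau^*)|$ is a norm. Indeed, $u'$ solves a homogeneous linear differential equation of order four, and the span contains no nonzero constant. This proves (A.4) with $s=s_1+\sigma$.

### E. Construction of the good sets

Shrink the interval around $\tau^*$ to a fixed closed interval of length at most one. By (A.4), we can do so in such a way that each instance has an order $q\le4$ with $|h^{(q)}|\asymp s$ throughout. By Rolle's theorem, $\{h\le1\}$ has at most five components there.

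Let $U$ be one of them, with length $\ell$, and put $\Delta=\max_U(1-h)$. If $\ell>0$, the $q$-th finite difference across $U$ gives

$$
\Delta\gtrsim s\ell^q\ge s\ell^4.\tag{A.5}
$$

The Landau–Kolmogorov inequality on an interval then gives

$$
\max_U|h'|\lesssim\Delta/\ell+\ell^{q-1}s\lesssim\Delta/\ell .
$$

Consequently $1-h\ge\Delta/2$ on a subinterval of $U$ of length comparable to $\ell$. Let $\tau_0$ be its midpoint. If $\ell=0$, let $\tau_0$ be the point of $U$. In both cases, (A.4) and (A.5) yield

$$
|\gamma(\tau)-\gamma(\tau_0)-(\tau-\tau_0)\gamma'(\tau_0)|\lesssim\sqrt s\,(\tau-\tau_0)^2\lesssim\sqrt\Delta\qquad(\tau\in U).\tag{A.6}
$$

For a small fixed $c>0$, define

$$
E=\{\xi\gamma'(\tau_0)+y:\ |\xi|\le c\ell,\ \ a\cdot y=y_1=0,\ \ |y|\le c\sqrt\Delta\}.
$$

A point $x$ of the local sublevel set with $\tau(x)\in U$ has slack at most $\Delta$. By (A.3), it lies within $O(\sqrt\Delta)$ of $\gamma(\tau(x))$. By (A.6), it therefore belongs to $\gamma(\tau_0)+BE$ for a bounded $B$.

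Conversely, every $x\in\gamma(\tau_0)+E$ satisfies

$$
h(\tau(x))\le1-\Delta/2,\qquad|x-\gamma(\tau(x))|\lesssim c\sqrt\Delta.
$$

Since $\Delta$ tends to zero, these points stay in $[-4,4]^m$ and in the neighborhood where (A.3) holds. For $c$ small enough, their slack is at least $\Delta/4$. The part of the sublevel set over $U$ is thus good with a bounded constant. This proves the claim and the lemma. ∎
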